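# Rough data and higher order sensitivity for optimal control problems with control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with mixed constraints whose data are $C^\infty$ functions of the state, the control, a parameter and a fixed continuous function of time, called the profile. The reference solution is assumed to have a continuous control and to satisfy Malanowski's conditions of Lipschitz stability. We add a rank condition, which is automatic when the profile is the right-hand side of the constraints. Nothing is assumed about junction points. The state and costate are $C^\infty$ functions of a Lipschitz parameter in all such problems if and only if the occupation densities of the profile are smooth, uniformly in time. Almost every continuous profile has this property. For a fractional Brownian profile of index $\alpha$, they are almost surely of class $C^\kappa$ for $\kappa<3/2+1/(2\alpha)$ with respect to finitely many parameters, and for $\kappa<1+(\alpha+1/\alpha)/2$ with respect to a Lipschitz parameter function. Neither threshold can be raised. In each case the optimal value has one derivative more.

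## 1. Introduction

Sensitivity analysis asks how often the solution of an optimization problem can be differentiated with respect to a parameter. Under inequality constraints, the theory based on Robinson's strong regularity [19] yields Lipschitz continuity and one derivative. The stability part of this theory was carried over to optimal control in [5], among other papers. For mixed control-state constraints the first order theory was completed by K. Malanowski [15]. He proved that linear independence, controllability and coercivity imply Lipschitz continuity in $L^\infty$ and Bouligand differentiability in $L^s$, $s<\infty$. He also proved that these conditions are necessary if the data depend strongly on the parameter.

The shooting method [16, 17] (see also [2]) rests on the classical implicit function theorem and can therefore give more derivatives. However, it needs finitely many nontangential junction points, and it stops where a boundary arc appears or disappears. This obstruction is real. If $\frac12\int_0^1(u-h)^2dt$ is minimized subject to $\dot x=u$, $x(0)=0$, $u\le w(t)$, then

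$$x_h(1)=\int_0^1\min\{h,w(t)\}\,dt. \tag{1.1}$$

A nondegenerate interior maximum of a smooth $w$ produces a singularity of order $3/2$ in $h$.

The framework of [15] allows the data to be very irregular in time. This suggests a question that does not seem to have been raised: *can the time dependence of the data be such that changes of the active set cause no loss of smoothness?* The second derivative of (1.1) is minus the occupation density of $w$, and a rough function may have a smooth occupation density. We show that this effect persists in general nonlinear problems, and we determine its size.

The results concern *regular solutions*. These have a continuous control, satisfy the hypotheses of [15], and satisfy a rank condition on the way the profile $w$ enters the problem. Near such a solution, the state, the costate and the primitive of the control depend on the parameter as follows.

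- They are $C^\infty$ in every problem if and only if the occupation densities of $w$ are smooth, uniformly in time.
- For a fractional Brownian profile of index $\alpha$, they are almost surely smooth of every order below

$$\kappa_{\rm fin}=\frac32+\frac1{2\alpha},\qquad\text{respectively}\qquad \kappa_{\rm Lip}=1+\frac\alpha2+\frac1{2\alpha}, \tag{1.2}$$

with respect to finitely many parameters, respectively a Lipschitz parameter function. Both thresholds are sharp. For Brownian motion they are $5/2$ and $9/4$.

The control itself remains nonsmooth in $L^\infty$.

The closest earlier results belong to the theory of regularization of differential equations by noise [3, 7, 8, 10], from which the idea of averaging along a rough path is taken. There the noise is added to every component of the state, and averaging gains $1/(2\alpha)$ derivatives. For a Lipschitz field this corresponds to the order $1+1/(2\alpha)$, which gives no second derivative in the Brownian case. Here the profile may be scalar, it enters nonlinearly, and the equation is a two-point boundary value problem. Both numbers in (1.2) exceed $1+1/(2\alpha)$ and exceed $2$, because the singularities of the field lie on hypersurfaces which the path seldom visits.

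Section 2 contains the assumptions, and in Section 3 the control is eliminated. Section 4 reduces smoothness to one integral estimate. That estimate is proved for deterministic profiles in Section 5 and for Gaussian profiles in Section 6. Section 7 deals with necessity and sharpness. The principal theorem is formulated in Section 8.

*Notation.* The symbol $c$ denotes positive constants which may change from line to line. Superscripts denote components, and $*$ denotes transposition. A number $\varepsilon$ is *dyadic* if $\varepsilon=2^{-i}$ with $i\ge1$. Let $\kappa=j+\vartheta$ with $j$ an integer and $0\le\vartheta<1$. A map between Banach spaces is of class $C^\kappa$ if it has $j$ continuous Fréchet derivatives and, when $\vartheta>0$, the last one is locally $\vartheta$-Hölder.

## 2. Problem formulation and regular solutions

Let $H=W^{1,\infty}(0,1;\mathbb R^r)$, with norm $\max\{\|h\|_\infty,\|\dot h\|_\infty\}$, be the space of parameters. Fix a *profile* $w\in C([0,1];\mathbb R^k)$. Its values are denoted by $y$. For $h\in H$ consider the problem

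(O)$_h$ Minimize $\displaystyle\int_0^1\varphi(x,u,h,w)\,dt+\psi(x(0),x(1),h(0))$ subject to

$$\dot x=f(x,u,h,w),\qquad \xi(x(0),x(1),h(0))=0,\qquad \theta(x,u,h,w)\le0 .$$

Here $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$, while $\xi$ has $n$ components and $\theta$ has $l$. A solution means a local minimizer in $W^{1,\infty}\times L^\infty$. We always assume:

(I) The functions $\varphi,\psi,f,\xi,\theta$ are of class $C^\infty$.

Put $\mathcal H=\varphi+\langle p,f\rangle+\langle\nu,\theta\rangle$ and $\ell=\psi+\langle\rho,\xi\rangle$. The optimality system is

$$\dot x=f,\qquad \dot p=-D_x\mathcal H, \tag{2.1}$$

$$D_u\mathcal H=0,\qquad\theta\le0,\qquad\nu\ge0,\qquad\langle\nu,\theta\rangle=0, \tag{2.2}$$

$$S:=\big(\xi,\ p(0)+D_{x(0)}\ell,\ -p(1)+D_{x(1)}\ell\big)=0. \tag{2.3}$$

Let $(x_0,u_0)$ solve (O)$_{h_0}$, with multiplier $(p_0,\rho_0,\nu_0)\in W^{1,\infty}\times\mathbb R^n\times L^\infty$. Along this solution put

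$$A=D_xf,\quad B=D_uf,\quad\Upsilon=D_x\theta,\quad\Theta=D_u\theta,\quad\Xi_j=D_{x(j)}\xi,\quad Q=D^2_{uu}\mathcal H,$$

$$I_\eta(t)=\{i\mid\theta^i(t)\ge-\eta\},\qquad J_\eta(t)=\{i\mid\nu_0^i(t)>\eta\}.$$

Let $\dot\Phi=A\Phi$, $\Phi(0)={\rm Id}$. An index set used as a subscript selects the corresponding rows. For index sets $K(t)$ and $e\in\mathbb R^n$ consider the system

$$\dot{\bar x}=A\bar x+B\bar u,\qquad\Xi_0\bar x(0)+\Xi_1\bar x(1)=e,\qquad\Upsilon_{K(t)}\bar x+\Theta_{K(t)}\bar u=0. \tag{2.4}$$

DEFINITION 2.1. The solution is *regular* if the following conditions hold for some $\eta>0$.

(A0) The control $u_0$ is continuous, and $\Xi_0+\Xi_1\Phi(1)$ is nonsingular.

(A1) (*Linear independence*) $\Theta_{I_0(t)}(t)$ has full row rank for every $t$.

(A2) (*Controllability*) For $K=I_\eta$ and every $e$, system (2.4) has a solution in $W^{1,\infty}\times L^\infty$.

(A3) (*Coercivity*) For $K=J_\eta$ and $e=0$, every solution of (2.4) in $W^{1,2}\times L^2$ satisfies

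$$\int_0^1D^2_{(x,u)}\mathcal H\,(\bar x,\bar u)^2dt+D^2_{(x(0),x(1))}\ell\,(\bar x(0),\bar x(1))^2\ge\eta\|\bar u\|_2^2 .$$

(A4) (*Transversality*) For every $t$, with $I=I_0(t)$ and $J=J_0(t)$, the following matrix has full row rank:

$$\begin{bmatrix}Q&\Theta_J^*&D^2_{uy}\mathcal H\\ \Theta_I&0&D_y\theta_I\end{bmatrix}. \tag{2.5}$$

By (A0), (A1) and compactness, the $\eta$-active gradients are uniformly independent for small $\eta$. The equation $D_u\mathcal H=0$ then shows that $\nu_0$ has a continuous representative. This representative is used in (A4), and it satisfies (2.2) for every $t$.

Conditions (A0)–(A3) imply the hypotheses of [15]. We apply that paper with the parameter $(h,w,\delta)$, where $\delta=(\delta_1,\delta_2,\delta_3)\in\mathbb R^{3n}$ replaces $\xi$ by $\xi-\delta_1$ and $\psi$ by $\psi-\langle\delta_2,x(0)\rangle-\langle\delta_3,x(1)\rangle$. This gives the following facts.

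THEOREM 2.2 ([15], Proposition 7.1, Theorem 7.5, Lemma 3.3 and formula (8.4)). *Assume* (A0)–(A3).

(a) *For $(h,\delta)$ near $(h_0,0)$, the system* (2.1), (2.2), *$S=\delta$ has a locally unique solution $(x,u,p,\rho,\nu)$. It is Lipschitz in $(h,\delta)$ with values in $W^{1,\infty}\times L^\infty\times W^{1,\infty}\times\mathbb R^n\times L^\infty$. For $\delta=0$ it consists of a solution $(x_h,u_h)$ of* (O)$_h$ *and its multiplier $(p_h,\rho_h,\nu_h)$.*

(b) *For almost all $t$ we have $\langle v,Q(t)v\rangle\ge\eta|v|^2$ on $\ker\Theta_{J_\eta(t)}(t)$.*

(c) *The cost $F^0(h)$ of $(x_h,u_h)$ is differentiable, and*

$$DF^0(h)g=\int_0^1D_h\mathcal H\,g\,dt+D_h\ell\,g(0). \tag{2.6}$$

LEMMA 2.3. *Under* (A0)–(A3), *$Q(t)$ is positive definite on $\ker\Theta_{J_0(t)}(t)$ for every $t$.*

*Proof.* Take $t_j\to t$ at which (b) holds. By continuity of $\nu_0$, $J_\eta(t_j)\subset J_0(t)$ for large $j$. By (A1), every vector in $\ker\Theta_{J_0(t)}(t)$ is a limit of vectors in $\ker\Theta_{J_0(t)}(t_j)$. Now pass to the limit in (b). ■

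REMARK 2.4. Condition (A4) follows from (A0)–(A3) in two basic cases.

- *Rough bounds:* $k=l$, and $y$ enters only through $\theta=\tilde\theta(x,u,h)-y$. Then $D_y\theta_I$ is surjective, and so is $[Q,\Theta_J^*]$ by Lemma 2.3.
- *Rough prices:* $k=m$, and $y$ enters only through $\varphi=\tilde\varphi(x,u,h)-\langle y,u\rangle$. Then $D^2_{uy}\mathcal H=-{\rm Id}$, and $\Theta_I$ is surjective by (A1).

DEFINITION 2.5. Let $H_0$ be a closed affine subspace of $H$ containing $h_0$. A regular solution is *of class $C^\kappa$ along $H_0$* if, on a neighborhood of $h_0$ in $H_0$, the function $F^0$ is of class $C^{\kappa+1}$ and the map

$$h\mapsto\Big(x_h,\ p_h,\ \rho_h,\ \int_0^\cdot u_h\,dt,\ \int_0^\cdot\nu_h\,dt\Big)$$

is of class $C^\kappa$ in the supremum norm.

*Bibliographical note.* Condition (A4) is a weak pointwise relative of the strong dependence condition, which is used in [15] for a different purpose. Similar rank conditions occur in parametric nonlinear programming [13].

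## 3. Elimination of the control

Write $z=(x,p)$ and $\zeta=(z,h)\in\mathbb R^{2n+r}$. A *switching function* is a function

$$\sigma(\zeta,y)=y^j-\varsigma(\zeta,y),$$

where $\varsigma$ is smooth, has bounded gradient and does not depend on $y^j$. For a finite, possibly empty, family of switching functions $\sigma_i$ put

$$E_\varepsilon=\{(\zeta,y)\mid |\sigma_i(\zeta,y)|\le\varepsilon\ \text{for some } i\}.$$

DEFINITION 3.1. A compactly supported Lipschitz vector function $b(\zeta,y)$ is a *switching field* if it has the following properties.

(B1) For some such family, $b$ is $C^\infty$ off $E_0$, and each of its derivatives is bounded there.

(B2) For every Schwartz function $\gamma$ on $\mathbb R^k$ and every $j$, the function $\zeta\mapsto\int b(\zeta,y)\gamma(y)\,dy$ is of class $C^j$, with norm at most $c_j\|\gamma\|_{C^j}$.

Let $\pi=(\zeta,y,u,\nu)$ be a finite-dimensional point satisfying (2.2). Put $I=\{i\mid\theta^i=0\}$ and $J=\{i\mid\nu^i>0\}$. We call $\pi$ *regular* if $\Theta_I$ and (2.5) have full row rank and $Q$ is positive definite on $\ker\Theta_J$. By Lemma 2.3, a regular solution passes through regular points only.

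LEMMA 3.2. *For every regular point $\pi$ there are an open neighborhood $O$ of $\pi$ and a switching field $b$ such that*

$$b(\zeta,y)=(f,\,-D_x\mathcal H,\,u,\,\nu,\,D_h\mathcal H) \tag{3.1}$$

*at all points of $O$ satisfying* (2.2).

*Proof.* System (2.2) is the Karush–Kuhn–Tucker system of a nonlinear program in $u$. At $\pi$, linear independence and the strong second order sufficient condition hold. By Robinson's theorem [19, Theorems 2.1 and 4.1], there are neighborhoods $V$ of $(\zeta,y)$ and $V'$ of $(u,\nu)$ such that (2.2) has exactly one solution in $V'$ for each point of $V$, and this solution is Lipschitz on $V$. Below we shrink $V$ without mention.

For $J\subset K\subset I$ consider the equations

$$D_u\mathcal H=0,\qquad\theta_K=0,\qquad\nu^i=0\quad(i\notin K).$$

Their Jacobian in $(u,\nu)$ is nonsingular at $\pi$. So they have a locally unique smooth solution $(u_K,\nu_K)$ on $V$. Define $\sigma_K:V\to\mathbb R^{I\setminus J}$ by

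$$\sigma_K^i=\nu_K^i\quad(i\in K\setminus J),\qquad\sigma_K^i=-\theta^i(x,u_K,h,y)\quad(i\in I\setminus K).$$

Where $\sigma_K\ge0$, the pair $(u_K,\nu_K)$ is the solution of (2.2). Conversely, the solution of (2.2) equals $(u_K,\nu_K)$ for $K=\{i\mid\nu^i>0\}$, and then $\sigma_K\ge0$. Hence the open sets $C_K=\{\sigma_K>0\}$ are disjoint, and the rest of $V$ lies in the zero sets of the functions $\sigma_K^i$.

We claim that $D_y\sigma_K$ is surjective at $\pi$. Given $s\in\mathbb R^{I\setminus J}$, the rank condition provides $(v,\mu,\bar y)$ with

$$Qv+\Theta_J^*\mu+D^2_{uy}\mathcal H\,\bar y=-\Theta^*_{K\setminus J}s_{K\setminus J},\qquad\Theta^iv+D_y\theta^i\bar y=\begin{cases}0,&i\in K,\\-s^i,&i\in I\setminus K.\end{cases}$$

Thus $v$ and $(\mu,s_{K\setminus J},0)$ solve the linearized equations for $(u_K,\nu_K)$ in the direction $\bar y$. Therefore $D_y\sigma_K\,\bar y=s$, which proves the claim.

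By the implicit function theorem, each set $\{\sigma^i_K=0\}$ coincides in $V$ with the zero set of a switching function. Moreover, for a suitable linear map $P_K$, the map $(\zeta,y)\mapsto(\zeta,y')$ with $y'=(\sigma_K(\zeta,y),P_Ky)$ is a diffeomorphism on $V$. Write its inverse as $y=Y_K(\zeta,y')$.

Choose $\chi\in C_c^\infty(V)$ equal to $1$ on a smaller neighborhood $V_0$, and put $O=V_0\times V'$. Let $b$ be $\chi$ times the right-hand side of (3.1), evaluated at the solution of (2.2). On $C_K$ the field $b$ agrees with a function $a_K\in C_c^\infty(V)$, which gives (B1). Finally,

$$\int b\,\gamma\,dy=\sum_K\int a_K(\zeta,Y_K)\,\gamma(Y_K)\,|\det D_{y'}Y_K|\,dy'.$$

Each integral on the right is taken over the set where the first $\operatorname{card}(I\setminus J)$ coordinates of $y'$ are positive. This set does not depend on $\zeta$. The integrands, extended by zero, are smooth and compactly supported. Differentiation under the integral sign gives (B2). ■

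By the Lindelöf property, countably many of the sets $O$ cover all regular points. Let $\mathfrak B$ be the corresponding countable family of fields. It depends on the functions in (I), but not on $w$.

## 4. Smoothing and shooting

For each $N$ fix a *kernel of order $N$*. This is a smooth function $\omega$ of $\zeta$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,N$. Let $\omega_\varepsilon$ be its dilation to the scale $\varepsilon$, again with integral $1$. For a switching field $b$ put

$$b_\varepsilon=b*\omega_\varepsilon\quad\text{(convolution in $\zeta$ only)},\qquad g_\varepsilon=b_\varepsilon-b_{2\varepsilon}.$$

Since $b$ is Lipschitz,

$$|b-b_\varepsilon|\le c\varepsilon,\qquad|D^j_\zeta b_\varepsilon|\le c_j\varepsilon^{1-j}\quad(j\ge1),\qquad b-b_\varepsilon=\sum_{i\ge1}g_{2^{-i}\varepsilon}. \tag{4.1}$$

Let $g(\zeta,y)$ be continuous together with $D_\zeta g$. We call $g$ an *atom of scale* $\varepsilon\in(0,1]$ if, for all $\zeta$ and all Schwartz functions $\gamma$,

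$$|g|+\varepsilon|D_\zeta g|\le c\,(\mathbf 1_{E_{c\varepsilon}}+\varepsilon^N), \tag{4.2}$$

$$\Big|\int g(\zeta,y)\gamma(y)\,dy\Big|\le c\,\varepsilon^N[\gamma],\qquad[\gamma]:=\max_{j\le N+1}\big(\|D^j\gamma\|_\infty+\|D^j\gamma\|_1\big). \tag{4.3}$$

LEMMA 4.1. *The following functions are atoms of scale $\varepsilon$, with constants independent of $\varepsilon$:*

(a) *$\varepsilon^{-1}g_\varepsilon$ and $D_\zeta g_\varepsilon$;*

(b) *$G(\sigma_i/\varepsilon)$, where $G\in C_c^1(\mathbb R)$ has vanishing moments of orders $0,\dots,N-1$.*

*In* (b), *the constants depend on $G$ only through bounds for its support and its $C^1$ norm.*

*Proof.* (a) On $E_{c\varepsilon}$, estimate (4.2) follows from (4.1). Off $E_{c\varepsilon}$, with $c$ large, $b(\cdot,y)$ is smooth on the ball of radius $3\varepsilon$ about $\zeta$. There Taylor's formula and (B1) give $|D^j_\zeta g_\varepsilon|\le c\varepsilon^{N+1}$ for $j\le2$. Taylor's formula applied to the function in (B2) and to its gradient gives (4.3).

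(b) Estimate (4.2) holds because $\sigma_i$ is Lipschitz. Write $G=G_0^{(N)}$ with $G_0$ compactly supported. Since $\partial\sigma_i/\partial y^j=1$ for some $j$, we have $G(\sigma_i/\varepsilon)=\varepsilon^N\partial_{y^j}^N[G_0(\sigma_i/\varepsilon)]$. Integration by parts gives (4.3). ■

Let $b\in\mathfrak B$, and let $b^\circ$ consist of its first $2n$ components. For $s\in[0,1)$, $a\in\mathbb R^{2n}$ and $h\in H$, solve

$$\dot z=b^\circ(z,h,w),\qquad z(s)=a \tag{4.4}$$

on $[s,1]$, and put $\zeta_{a,h}=(z,h)$. For a closed affine subspace $H_0\subset H$ we introduce the following condition on $w$.

(D$_\kappa$) For every $b\in\mathfrak B$, every rational $s\in[0,1)$ and every integer $R$, there are $N$ and $c$ such that

$$\Big|\int_s^t(b-b_\varepsilon)(\zeta_{a,h},w)\,dt'\Big|\le c\,\varepsilon^\kappa$$

for all dyadic $\varepsilon$, all $t\in[s,1]$, all $|a|\le R$ and all $h\in H_0$ with $\|h\|_H\le R$.

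By (4.1), for $\kappa>0$ it is enough to verify this with $g_\varepsilon$ in place of $b-b_\varepsilon$.

PROPOSITION 4.2. *Let $1<\bar\kappa\le\infty$, and suppose that* (D$_\kappa$) *holds for all $\kappa<\bar\kappa$. Then every regular solution with $h_0\in H_0$ is of class $C^\kappa$ along $H_0$ for all $\kappa<\bar\kappa$, on a neighborhood independent of $\kappa$.*

*Proof.* We may assume that $1<\kappa<\kappa'<\bar\kappa$.

*Step 1: the flow.* Put

$$\Psi(a,h)=\int_s^\cdot b(\zeta_{a,h},w)\,dt,$$

regarded as a continuous function on $[s,1]$. Define $\Psi_\varepsilon$ in the same way, using $b_\varepsilon$ both here and in (4.4). The fields $b_\varepsilon$ are uniformly Lipschitz in $\zeta$. So Gronwall's lemma and (D$_{\kappa'}$) give $\|\Psi-\Psi_\varepsilon\|\le c\varepsilon^{\kappa'}$ on any given ball of $\mathbb R^{2n}\times H_0$.

The map $\Psi_\varepsilon$ is $C^\infty$, and $\|D^j\Psi_\varepsilon\|\le c_j\varepsilon^{1-j}$ for $j\ge1$. For $j=1$ this is Gronwall's lemma. For $j\ge2$, the $j$th derivative of $z$ solves a linear equation with bounded coefficients. Its forcing term is a sum of expressions

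$$D^i_\zeta b^\circ_\varepsilon[D^{j_1}\zeta,\dots,D^{j_i}\zeta],\qquad i\ge2,\quad j_1+\dots+j_i=j.$$

By induction and (4.1), each of them is $O(\varepsilon^{1-i}\varepsilon^{i-j})$. The remaining components of $\Psi_\varepsilon$ are estimated in the same way.

Put $\Gamma_\varepsilon=\Psi_\varepsilon-\Psi_{\varepsilon/2}$. The Landau–Kolmogorov inequality on segments and polarization give

$$\|D^j\Gamma_\varepsilon\|\le c\big(\vartheta^{-j}\sup\|\Gamma_\varepsilon\|+\vartheta^{M-j}\sup\|D^M\Gamma_\varepsilon\|\big),\qquad j\le M,\quad0<\vartheta\le1,$$

where the suprema are taken over a ball whose radius is larger by $1$. With $\vartheta=\varepsilon^{1+\kappa'/M}$ we obtain $\|D^j\Gamma_\varepsilon\|\le c\varepsilon^{\kappa'}\vartheta^{-j}$. For $M>\kappa+1$ it follows that

$$\|\Gamma_\varepsilon\|_{C^\kappa}\le c\,\varepsilon^{\kappa'-\kappa(1+\kappa'/M)}.$$

The exponent is positive for large $M$. Summing over dyadic $\varepsilon$, we see that $\Psi$ is of class $C^\kappa$ on $\mathbb R^{2n}\times H_0$.

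*Step 2: the boundary value problem.* The curve $(x_0,p_0,h_0,w,u_0,\nu_0)$ is continuous and consists of regular points. Hence $[0,1]$ can be cut at rational points into finitely many closed intervals, on each of which the curve stays in one set $O$ of the countable cover. By Theorem 2.2(a), the perturbed curves stay almost everywhere in the same sets for $(h,\delta)$ near $(h_0,0)$. By Lemma 3.2 they solve (4.4) on each interval, with the corresponding field.

Concatenating the maps $\Psi$, we obtain a $C^\kappa$ map $\Pi(a,h)$ with values in continuous functions on $[0,1]$. For each perturbed solution, $\Pi(z(0),h)$ is the primitive of the right-hand side of (3.1).

Express $z(1)$ through $\Pi$. Then $S$ becomes a $C^\kappa$ function $\tilde S(a,\rho,h)\in\mathbb R^{3n}$, where $(a,\rho)\in\mathbb R^{3n}$. By Theorem 2.2(a), the equation $\tilde S(a,\rho,h_0)=\delta$ has a solution within $O(|\delta|)$ of the reference point. If $e$ is orthogonal to the range of $D_{(a,\rho)}\tilde S$ at that point, it follows that $\langle e,\delta\rangle=o(|\delta|)$, so $e=0$. Thus this square matrix is nonsingular.

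By the implicit function theorem, $(z_h(0),\rho_h)$ is of class $C^\kappa$ on a neighborhood where the matrix stays nonsingular. So is $\Pi(z_h(0),h)$.

*Step 3: the optimal value.* The last block of $\Pi(z_h(0),h)$ is $P_h=\int_0^\cdot D_h\mathcal H\,dt$. By (2.6),

$$DF^0(h)g=P_h(1)g(1)-\int_0^1P_h\,\dot g\,dt+D_h\ell\,g(0).$$

Hence $DF^0$ is of class $C^\kappa$ with values in $H^*$. ■

*Bibliographical note.* Step 1 follows the pattern of Bernstein's converse theorem of approximation theory. It takes the place of the nonlinear Young integration used in [3, 10].

## 5. Infinite differentiability

We call $w$ *infinitely irregular* if, for every $j$,

$$\sup_{0\le t\le1}\Big|\int_0^te^{i\langle\lambda,w(t')\rangle}dt'\Big|\le c_j(1+|\lambda|)^{-j}\qquad(\lambda\in\mathbb R^k). \tag{5.1}$$

The *occupation measure* of $w$ on $[0,t]$ is the image of Lebesgue measure on $[0,t]$ under $w$. These measures are supported in a fixed compact set. Thus (5.1) holds if and only if they have smooth densities $L_t$ with $\sup_t\|L_t\|_{C^j}<\infty$ for every $j$.

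PROPOSITION 5.1. *If $w$ is infinitely irregular, then* (D$_\kappa$) *holds with $H_0=H$ for every $\kappa$.*

*Proof.* Take $N\ge\kappa$ and put

$$\mathcal A(t,\zeta)=\int_0^tg_\varepsilon(\zeta,w(t'))\,dt'=\int g_\varepsilon(\zeta,y)L_t(y)\,dy.$$

This function is $C^1$, and Lemma 4.1(a) gives $|\mathcal A|+|D_\zeta\mathcal A|\le c\varepsilon^N$. For a Lipschitz path $\zeta(\cdot)$,

$$\int_s^tg_\varepsilon(\zeta,w)\,dt'=\mathcal A(t,\zeta(t))-\mathcal A(s,\zeta(s))-\int_s^tD_\zeta\mathcal A(t',\zeta(t'))\,\dot\zeta(t')\,dt'.$$

The paths $\zeta_{a,h}$ in (D$_\kappa$) are uniformly Lipschitz, so the right-hand side is $O(\varepsilon^N)$. ■

A subset of a Banach space is *prevalent* if it contains a Borel set all of whose translates have full measure for one tight probability measure [11]. This is the meaning of "almost every" in function spaces. Galeati and Gubinelli [8] proved that the functions satisfying (5.1) for all $j$ are prevalent in $C([0,1];\mathbb R^k)$.

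*Bibliographical note.* Such paths were introduced in [8, 10], following [3]. It is shown there that they produce smooth flows when added to all components of a differential equation.

## 6. Gaussian profiles

Let $0<\alpha<1$. A Gaussian process $w$ in $\mathbb R^k$, not necessarily centered, is a *Gaussian profile of index $\alpha$* if it has two properties. Its paths are Hölder with every exponent below $\alpha$, and for every $\alpha'>\alpha$,

$$\operatorname{Cov}(w(t)\mid\mathcal F_s)\ge c\,(t-s)^{2\alpha'}\,{\rm Id}\qquad(s<t). \tag{6.1}$$

Here $(\mathcal F_s)$ is the natural filtration. Fractional Brownian motion of index $\alpha$ is an example (see [7, Section 1.4]), and so is its sum with any deterministic $\alpha$-Hölder function.

Fix $\alpha<\alpha'<\beta<1$, and choose $N$ so large that

$$N-\frac{\alpha'}\beta(N+1+k)\ge\frac1\beta. \tag{6.2}$$

With a scale $\varepsilon\le1$ we associate the time scale $\tau=\varepsilon^{1/\beta}$. Then $\varepsilon^N\le\tau\le\varepsilon$.

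Let $\Delta\subset[0,1]$ be an interval, and let $\zeta(\cdot)$ be an adapted process on $\Delta$ with Lipschitz constant at most $R$. Put

$$\Lambda(\varepsilon)=\operatorname{meas}\{t\in\Delta\mid(\zeta(t),w(t))\in E_\varepsilon\}.$$

We write $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$ for $2\le q<\infty$. The constants in the next two lemmas may depend on $q$ and $R$, but not on $\Delta$, $\zeta(\cdot)$ or $\varepsilon$.

LEMMA 6.1. *For every atom $g$ of scale $\varepsilon$,*

$$\Big\|\int_\Delta g(\zeta,w)\,dt\Big\|_{(q)}\le c\Big(\tau^{1/2}\|\Lambda(c\varepsilon)\|_{(q)}^{1/2}+\frac\tau\varepsilon\|\Lambda(c\varepsilon)\|_{(q)}+\tau\Big).$$

*Proof.* Cut $\Delta$ into consecutive blocks $\Delta_0,\Delta_1,\dots$ of length $\tau$, the last possibly shorter. Let $t_i$ be their left ends. The block $\Delta_0$ contributes at most $c\tau$. For $i\ge1$ put

$$Y_i=\int_{\Delta_i}g(\zeta(t_{i-1}),w(t))\,dt,\qquad\bar Y_i=\mathbb E(Y_i\mid\mathcal F_{t_{i-1}}).$$

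On $\Delta_i$ we have $|\zeta(t)-\zeta(t_{i-1})|\le2R\tau\le2R\varepsilon$. Let $\Lambda_i\le\tau$ be the time that $(\zeta,w)$ spends in $E_{c\varepsilon}$ during $\Delta_i$, with $c$ large. Since the switching functions are Lipschitz, (4.2) gives

$$\Big|\int_{\Delta_i}g(\zeta,w)\,dt-Y_i\Big|\le c\,\frac\tau\varepsilon\,(\Lambda_i+\tau|\Delta_i|),\qquad|Y_i|\le c\,(\Lambda_i+\tau|\Delta_i|). \tag{6.3}$$

For $t\in\Delta_i$, the conditional law of $w(t)$ given $\mathcal F_{t_{i-1}}$ is Gaussian with covariance at least $c\tau^{2\alpha'}{\rm Id}$. Its density $\gamma$ therefore satisfies $[\gamma]\le c\tau^{-\alpha'(N+1+k)}$. By (4.3) and (6.2), $|\bar Y_i|\le c\tau|\Delta_i|$.

The variables $Y_i-\bar Y_i$ with $i$ even are martingale differences, and so are those with $i$ odd. By (6.3),

$$\sum_i|Y_i-\bar Y_i|^2\le c\,(\tau\Lambda(c\varepsilon)+\tau^3).$$

Apply Burkholder's inequality to the two martingales. Adding $\sum|\bar Y_i|$ and the errors in (6.3), we obtain the assertion. ■

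LEMMA 6.2. *If $|\Delta|\le T\le1$, then*

$$\|\Lambda(\varepsilon)\|_{(q)}\le c\,\varepsilon T^{1-\beta}\qquad\text{for all }\varepsilon>0. \tag{6.4}$$

*If moreover $g$ is an atom of scale $\varepsilon$ and $\tau\le T$, then*

$$\Big\|\int_\Delta g(\zeta,w)\,dt\Big\|_{(q)}\le c\,(\tau\varepsilon T^{1-\beta})^{1/2}. \tag{6.5}$$

*The constants do not depend on $T$.*

*Proof.* Put

$$M(\varepsilon)=\sup_{\varepsilon'\ge\varepsilon}\frac{\|\Lambda(\varepsilon')\|_{(q)}}{\varepsilon'T^{1-\beta}}\le\frac{T^\beta}\varepsilon.$$

Let $\delta\in(0,1)$ be a small number, to be chosen, and suppose that $\varepsilon\le\delta T^\beta$. Put $\varepsilon_j=2^j\varepsilon$ and $\tau_j=\varepsilon_j^{1/\beta}$. Let $j_*$ be the last index with $\varepsilon_{j}\le\delta T^\beta$.

Take a smooth $\chi\ge0$, supported in $[-2,2]$, with $\chi=1$ on $[-1,1]$. Put $\chi_0=\chi(\cdot/\varepsilon)$. For $j\ge1$ let $\chi_j$ be the convolution of $\chi_0$ with a one-dimensional kernel of order $N$ at the scale $\varepsilon_j$. Then

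$$\chi_j-\chi_{j+1}=\frac\varepsilon{\varepsilon_j}\,G_j(\cdot/\varepsilon_j),\qquad|\chi_{j_*+1}|\le\frac{c\,\varepsilon}{\delta T^\beta}.$$

The functions $G_j$ are supported in $[-4,4]$, are uniformly bounded in $C^1$, and have vanishing moments up to order $N$.

We have $\Lambda(\varepsilon)\le\sum_i\int_\Delta\chi_0(\sigma_i(\zeta,w))\,dt$. Write $\chi_0$ as a telescoping sum and apply Lemmas 4.1(b) and 6.1 to its terms. With

$$\vartheta_j=\frac{\tau_j}{\varepsilon_jT^{1-\beta}}=\Big(\frac{\tau_j}T\Big)^{1-\beta}$$

we get

$$\frac{\|\Lambda(\varepsilon)\|_{(q)}}{\varepsilon T^{1-\beta}}\le\frac c\delta+c\sum_{j\le j_*}\Big(\vartheta_j^{1/2}M(\varepsilon)^{1/2}+\vartheta_jM(\varepsilon)+\vartheta_j\Big),$$

where $c$ does not depend on $\delta$. The numbers $\vartheta_j$ increase geometrically, and $\vartheta_{j_*}\le\delta^{(1-\beta)/\beta}$. So for a suitable fixed $\delta$ the right-hand side is at most $c+\frac12M(\varepsilon)$.

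For $\varepsilon>\delta T^\beta$ the left-hand side is at most $1/\delta$. Since $M$ is finite and nonincreasing, taking the supremum over $\varepsilon'\ge\varepsilon$ gives $M(\varepsilon)\le c+\frac12M(\varepsilon)$. This proves (6.4).

If $\tau\le T$, then $\tau=\varepsilon\tau^{1-\beta}\le\varepsilon T^{1-\beta}$. So (6.5) follows from (6.4) and Lemma 6.1. ■

We pass from moments to almost sure bounds by the usual *net argument*. Let random variables $X_\varepsilon(\lambda)$ be indexed by dyadic $\varepsilon$ and by $\lambda$ in a subset of a fixed bounded set in a Euclidean space. Suppose that they are Lipschitz in $\lambda$ with a deterministic constant polynomial in $1/\varepsilon$. Suppose also that $\|X_\varepsilon(\lambda)\|_{(q)}\le c_q\varepsilon^\mu$ for all $q$. Then almost surely

$$\sup_\lambda|X_\varepsilon(\lambda)|=O(\varepsilon^{\mu'})\qquad\text{for every }\mu'<\mu.$$

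Indeed, a net whose mesh is a high power of $\varepsilon$ has polynomially many points. Markov's inequality with large $q$ and the Borel–Cantelli lemma then apply.

PROPOSITION 6.3. *Let $H_0$ be a fixed finite-dimensional affine subspace of $H$. Almost surely,* (D$_\kappa$) *holds for all $\kappa<\kappa_{\rm fin}$.*

*Proof.* For bounded $(a,h)$, the processes $\zeta_{a,h}$ are adapted and uniformly Lipschitz in $t$. By Lemma 4.1(a) and (6.5) with $T=1$,

$$\Big\|\int_s^tg_\varepsilon(\zeta_{a,h},w)\,dt'\Big\|_{(q)}\le c\,\varepsilon^{3/2+1/(2\beta)}.$$

By Gronwall's lemma, the integral is Lipschitz in $(a,h,t)$ with a deterministic constant. Apply the net argument for the countably many choices of $b,s,R$ and for a sequence $\beta\downarrow\alpha$. ■

A ball of $H$ is too large for this argument. Instead, we freeze the path on short intervals and count the intervals that contribute.

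PROPOSITION 6.4. *Almost surely,* (D$_\kappa$) *holds with $H_0=H$ for all $\kappa<\kappa_{\rm Lip}$.*

*Proof.* Fix $b$, $R$ and $0<\alpha_1<\alpha<\beta<\beta_1<1$. Apply Lemma 6.2 with constant $\zeta$ and $T=\varepsilon$, and then the net argument. Almost surely there is a constant $c$, depending on the path $w$, such that

$$\operatorname{meas}\{t\in\Delta\mid(\zeta,w(t))\in E_\varepsilon\}\le c\,\varepsilon^{2-\beta_1}, \tag{6.6}$$

$$\Big|\int_\Delta g_\varepsilon(\zeta,w)\,dt\Big|+\varepsilon\Big|\int_\Delta D_\zeta g_\varepsilon(\zeta,w)\,dt\Big|\le c\,\varepsilon^{2+1/(2\beta_1)-\beta_1/2} \tag{6.7}$$

for all dyadic $\varepsilon$, all $|\zeta|\le R$ and all intervals with $|\Delta|\le\varepsilon$. For (6.6), the net argument is applied to $\sum_i\int_\Delta\chi(\sigma_i/\varepsilon)\,dt$, which lies between $\Lambda(\varepsilon)$ and $c\Lambda(2\varepsilon)$. The rest of the proof is deterministic.

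Let $\mathcal P$ be the set of all paths $\zeta(\cdot)$ on $[0,1]$ whose supremum and Lipschitz constant are at most $R$. Let $\bar\Lambda(\varepsilon)$ be the supremum over $\mathcal P$ of the time that $(\zeta,w)$ spends in $E_\varepsilon$. Let $c_0\ge1$ be the constant in (4.2) for $\varepsilon^{-1}g_\varepsilon$.

Take a path in $\mathcal P$ and divide $[0,1]$ into intervals of length $\varepsilon$. Call such an interval *critical* if $(\zeta(t'),w(t))\in E_{c_0\varepsilon}$ for some $t,t'$ in it. Since $w$ is $\alpha_1$-Hölder, $(\zeta,w)$ stays in $E_{c\varepsilon^{\alpha_1}}$ throughout a critical interval. Hence

$$\text{the number of critical intervals is at most }\ \varepsilon^{-1}\bar\Lambda(c\varepsilon^{\alpha_1}). \tag{6.8}$$

The set $E_\varepsilon$ is visited only during critical intervals. Freeze $\zeta$ on each of them and use (6.6) at a comparable dyadic scale. We obtain

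$$\bar\Lambda(\varepsilon)\le c\,\varepsilon^{1-\beta_1}\bar\Lambda(c\varepsilon^{\alpha_1}).$$

Starting from $\bar\Lambda\le1$ and iterating finitely many times, we get

$$\bar\Lambda(\varepsilon)\le c\,\varepsilon^\mu\qquad\text{for every }0<\mu<\frac{1-\beta_1}{1-\alpha_1}. \tag{6.9}$$

For a subinterval $[t_1,t_2]$ of a critical interval, Fubini's theorem gives

$$\int_{t_1}^{t_2}g_\varepsilon(\zeta(t),w(t))\,dt=\int_{t_1}^{t_2}g_\varepsilon(\zeta(t_1),w(t))\,dt+\int_{t_1}^{t_2}\Big[\int_{t'}^{t_2}D_\zeta g_\varepsilon(\zeta(t'),w(t))\,dt\Big]\dot\zeta(t')\,dt'.$$

This is bounded by a multiple of the right-hand side of (6.7). By (4.2), the noncritical intervals contribute at most $c\varepsilon^{N+1}\le c\varepsilon^{1+1/\beta}$ in total, which is of smaller order than the bound below. From (6.7)–(6.9) we conclude that

$$\Big|\int_s^tg_\varepsilon(\zeta,w)\,dt'\Big|\le c\,\varepsilon^{1+\alpha_1\mu+1/(2\beta_1)-\beta_1/2},$$

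uniformly in $s$, $t$ and $\zeta(\cdot)\in\mathcal P$.

Let $\alpha_1$ and $\beta_1$ tend to $\alpha$ along sequences. Then $\mu$ may tend to $1$, and the exponent tends to $\kappa_{\rm Lip}$. Finally, the paths in (D$_\kappa$), extended as constants to $[0,s]$, belong to $\mathcal P$ after $R$ is enlarged. ■

COROLLARY 6.5. *The conclusions of Propositions* 6.3 *and* 6.4 *hold for a prevalent set of profiles in $C^\alpha([0,1];\mathbb R^k)$.*

*Proof.* The integrals in (D$_\kappa$) depend continuously on $w$, so the set in question is Borel. Take independent fractional Brownian motions $W_i$ with indices $\alpha_i>\alpha$ decreasing to $\alpha$. Choose $c_i>0$ with $\sum c_i\mathbb E\|W_i\|_{C^\alpha}<\infty$, and put $W=\sum c_iW_i$. The law of $W$ is tight, since it is carried by the closure of the smooth functions in $C^\alpha$, which is separable.

Conditioning on the past of all the $W_i$ can only decrease the conditional covariance of $W$. Hence (6.1) holds, and $w_0+W$ is a Gaussian profile of index $\alpha$ for every $w_0\in C^\alpha$. ■

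*Bibliographical note.* Conditioning one block back is a device familiar from [4, 6, 14]. The number $\kappa_{\rm fin}-2$ is the classical order of spatial smoothness of one-dimensional fractional Brownian local time; see [9]. Bass and Burdzy [1] studied boundedness and continuity of Brownian local time over all curves of a Hölder class. Theirs is the closest work to Proposition 6.4 that we know.

## 7. Necessity and sharpness

Let $n=1$ and $m=l=r=k$, and consider the problem

(E)$_h$ Minimize $\displaystyle\frac12\int_0^1|u-h|^2dt$ subject to $\dot x=u^1\cdots u^k$, $x(0)=0$, $u\le w$.

Its solution is given by

$$u_h^i=\min\{h^i,w^i\},\qquad p_h=0,\qquad x_h(t)=\int_0^t\prod_i\min\{h^i,w^i\}\,dt'.$$

Here $Q=\Theta={\rm Id}$, and the quadratic form in (A3) equals $\|\bar u\|_2^2$. Condition (A2) holds with $\bar u=0$, $\bar x=e$, and (A4) holds by Remark 2.4. So the solution is regular for all $h$ and $w$.

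PROPOSITION 7.1. *Consider* (E)$_h$ *with constant $h\in\mathbb R^k$.*

(a) *If $h\mapsto x_h\in C([0,1])$ is of class $C^\infty$, then $w$ is infinitely irregular.*

(b) *Let $k=1$, and let $w$ be $\alpha$-Hölder with $0<\alpha\le1$. Then $h\mapsto x_h(1)$ is not of class $C^\kappa$ for any $\kappa>1+1/\alpha$. If $\alpha=1$, it is not of class $C^2$.*

*Proof.* (a) In the sense of distributions, $(-1)^k\partial^2_{h^1}\cdots\partial^2_{h^k}x_h(t)$ is the occupation measure of $w$ on $[0,t]$. So these measures have smooth densities, bounded in every $C^j$ uniformly in $t$.

(b) Put $\bar h=\max w$. The function $x_h(1)$ is constant for $h\ge\bar h$, whereas

$$x_{\bar h}(1)-x_{\bar h-\varepsilon}(1)=\int_0^1(w-\bar h+\varepsilon)^+dt\ge c\,\varepsilon^{1+1/\alpha}.$$

In either case this contradicts Taylor's formula at $\bar h$. ■

For the next proposition we need two known facts about a scalar fractional Brownian motion $w$ of index $\alpha$ on $[0,\infty)$.

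- By Pitt [18, Lemma 7.1], for $0<d\le t$ the conditional variance of $w(t)$, given the values $w(t')$ with $|t'-t|\ge d$, is at least $cd^{2\alpha}$.
- The process generates the filtration of a Brownian motion (see [7, Section 1.4]). Hence $\bigcap_{T>0}\mathcal F_T$ is trivial, by Blumenthal's law.

PROPOSITION 7.2. *Let $k=1$, and let $w$ be a fractional Brownian motion of index $\alpha$. Almost surely, the map $h\mapsto x_h\in C([0,1])$ of problem* (E)$_h$ *has the following properties.*

(a) *On the constants, it is not of class $C^\kappa$ for any $\kappa>\kappa_{\rm fin}$.*

(b) *On $H$, it is not of class $C^\kappa$ for any $\kappa>\kappa_{\rm Lip}$.*

*Proof.* It is enough to treat one fixed noninteger $\kappa$ above the threshold. In case (b), choose $\eta>0$ with $\kappa>\kappa_{\rm Lip}+3\eta$. Then choose $\beta\in(\alpha,1)$ with

$$\frac1{2\beta}-\frac\beta2>\frac1{2\alpha}-\frac\alpha2-\eta.$$

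Take $N>\kappa$, satisfying also (6.2) in case (b). Let $G$ be the $N$th derivative of a nonzero real function in $C_c^\infty(\mathbb R)$. Its Fourier transform is entire, so it is bounded away from zero on some interval $[\lambda_1,\lambda_2]\subset(0,1]$. Put

$$X(\Delta,h)=\int_\Delta G\Big(\frac{h(t)-w(t)}\varepsilon\Big)dt.$$

Fix a dyadic $T$, and let $\varepsilon<T$ be dyadic. We define functions $X_j$ of a constant $a\in\mathbb R$, and a number $\delta$.

- In case (a) there is one interval $\Delta_1=[0,T]$. We put $\delta=1$ and $X_1(a)=X(\Delta_1,a)$.
- In case (b) we divide $[0,T]$ into intervals $\Delta_j$ of length $\varepsilon$. We put $\delta=\varepsilon^\eta$, $h_j(t)=\delta\operatorname{dist}(t,\mathbb R\setminus\Delta_j)$ and $X_j(a)=X(\Delta_j,a+h_j)-X(\Delta_j,a)$.

The functions $X_j$ vanish outside a bounded interval which depends on the path $w$ but not on $\varepsilon$. Put

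$$Z_\varepsilon=\delta^{-2}\varepsilon^{-1-1/\alpha}\sum_j\int_{\mathbb R}X_j(a)^2da,$$

and let $\Omega_T\in\mathcal F_T$ be the event that $Z_\varepsilon\to0$.

*Step 1: outside a null set, smoothness of class $C^\kappa$ implies $\Omega_T$.* Two integrations by parts give

$$X([0,T],h)=-\frac1\varepsilon\int G''(s)\,x_{h-\varepsilon s}(T)\,ds.$$

The function $G''$ annihilates polynomials of degree at most $N+1$. Use Taylor's formula and the compactness of bounded closed sets of constants. For small $\varepsilon$ we obtain

$$|X([0,T],a+h)|\le c\,\varepsilon^{\kappa-1} \tag{7.1}$$

for all $a\in\mathbb R$. Here $h=0$ in case (a), and $h$ is any element of a small ball of $H$ in case (b).

In case (a) this gives $Z_\varepsilon=O(\varepsilon^{2\kappa-3-1/\alpha})$, which tends to zero.

In case (b), every sum of distinct functions $h_j$ has norm at most $\delta$, and $\delta\to0$. Apply (7.1) to $h=0$, to the sum over those $j$ with $X_j(a)>0$, and to the sum over the remaining $j$. We get

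$$\sum_j|X_j(a)|\le c\,\varepsilon^{\kappa-1}.$$

Now apply Lemma 4.1(b) and (6.5) on the intervals $\Delta_j$, with $\sigma=y-h$ and the deterministic paths $a$ and $a+h_j$. There are at most $1/\varepsilon$ indices $j$, so the net argument gives, almost surely,

$$\sup_{j,a}|X_j(a)|=O(\varepsilon^{1+1/(2\alpha)-\alpha/2-\eta}).$$

Multiplying the last two bounds, we find that $Z_\varepsilon=O(\varepsilon^{\kappa-\kappa_{\rm Lip}-3\eta})$, which tends to zero.

*Step 2: $\mathbb P(\Omega_T)\le1-c_*$, with $c_*>0$ independent of $T$.* By Plancherel's theorem, $Z_\varepsilon\ge cU_\varepsilon$, where

$$U_\varepsilon=\delta^{-2}\varepsilon^{1-1/\alpha}\sum_j\int_{\lambda_1/\varepsilon}^{\lambda_2/\varepsilon}|V_j(\lambda)|^2d\lambda,\qquad V_j(\lambda)=\int_{\Delta_j}v_j(t)\,e^{-i\lambda w(t)}dt.$$

Here $v_j=1$ in case (a), and $v_j=e^{i\lambda h_j}-1$ in case (b). In both cases $|v_j|\le\delta$, the values of $v_j$ lie in a sector of angle less than $1$, and $|v_j|\ge c\delta$ on the middle third of $\Delta_j$. For small $\varepsilon$ we have $\lambda^{-1/\alpha}\le|\Delta_j|$. Therefore

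$$\mathbb E|V_j|^2=\iint\operatorname{Re}\big(v_j(t)\overline{v_j(t')}\big)\,e^{-\lambda^2|t-t'|^{2\alpha}/2}\,dt\,dt'\ge c\,\delta^2|\Delta_j|\,\varepsilon^{1/\alpha}. \tag{7.2}$$

For $t_1,\dots,t_4\in\Delta_j$ put $d=\max_i\min_{i'\ne i}|t_i-t_{i'}|$. The increments of $w$ are stationary, so we may shift these times into $[1,2]$. Pitt's estimate then gives

$$\operatorname{Var}\big(w(t_1)+w(t_2)-w(t_3)-w(t_4)\big)\ge c\,d^{2\alpha}.$$

If $d\le\vartheta$, the four times split into two pairs, each of diameter at most $2\vartheta$. So the set $\{d\le\vartheta\}$ has measure at most $c|\Delta_j|^2\vartheta^2$. It follows that

$$\mathbb E|V_j|^4\le\delta^4\int_{\Delta_j^4}e^{-c\lambda^2d^{2\alpha}}dt_1\cdots dt_4\le c\,\big(\delta^2|\Delta_j|\,\varepsilon^{1/\alpha}\big)^2. \tag{7.3}$$

By (7.2), $\mathbb EU_\varepsilon\ge cT$. By (7.3) and Minkowski's inequality, $\|U_\varepsilon\|_{(2)}\le c'T$. Neither constant depends on $T$. The Paley–Zygmund inequality gives $\mathbb P(U_\varepsilon\ge cT/2)\ge c_*$ for all small $\varepsilon$, which proves the claim.

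*Step 3: conclusion.* The event that $\Omega_T$ occurs for all sufficiently small dyadic $T$ belongs to $\bigcap_{T>0}\mathcal F_T$. By Step 2 its probability is at most $1-c_*$, so it is zero. By Step 1, the map is almost surely not of class $C^\kappa$. ■

*Bibliographical note.* The argument at the maximum in Proposition 7.1(b) is known for local times; see [10, Remark 2.2]. Moment estimates like (7.3) go back to Kahane [12].

## 8. Conclusion

Proposition 4.2 and the results of Sections 5–7 together give the principal result.

THEOREM 8.1. *Assume* (I). *Regular solutions and their smoothness are understood as in Definitions* 2.1 *and* 2.5.

(i) *If $w$ is infinitely irregular, then every regular solution of* (O)$_h$ *is of class $C^\infty$ along $H$. Conversely, a profile for which this holds in all problems satisfying* (I) *is infinitely irregular. Such profiles are prevalent in $C([0,1];\mathbb R^k)$.*

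(ii) *Let $w$ be a Gaussian profile of index $\alpha\in(0,1)$, and let $H_0$ be a fixed finite-dimensional affine subspace of $H$. With probability one, every regular solution is of class $C^\kappa$ along $H$ for*

$$\kappa<1+\frac\alpha2+\frac1{2\alpha},$$

*and every regular solution with $h_0\in H_0$ is of class $C^\kappa$ along $H_0$ for*

$$\kappa<\frac32+\frac1{2\alpha}.$$

*The same holds for a prevalent set of profiles in $C^\alpha([0,1];\mathbb R^k)$.*

(iii) *Neither threshold in* (ii) *can be raised. For problem* (E)$_h$ *with a scalar fractional Brownian profile, each assertion fails almost surely for every $\kappa$ above its threshold.*

The exceptional set in (ii) depends on the functions in (I) and on $H_0$, but not on $h_0$ or on the solution. So no parameter value is excluded on the ground that the active set changes there.

Since $\kappa_{\rm Lip}>2$, for each $\alpha<1$ almost every $\alpha$-Hölder profile makes the state and costate $C^2$, and the optimal value $C^3$, near all regular solutions of a given problem. By Proposition 7.1(b), no Lipschitz profile does this for the scalar problem (E)$_h$.

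Two restrictions in the theorem cannot be removed. The control $u_h(t)=\min\{h,w(t)\}$ has a kink for every profile, so its primitive cannot be replaced by the control itself in the supremum norm. Nor can $H$ be replaced by the space $L^\infty$ of [15], because in the same example $x_{w+a}(1)=\int_0^1w\,dt+\min\{a,0\}$ for constants $a$.

We have not determined the behavior at the thresholds themselves. Discontinuous reference controls and pure state constraints are not covered either. In the latter case the multiplier cannot be eliminated pointwise, so Lemma 3.2 would need a substitute.
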